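# Tolerance of heterogeneity in networks of FitzHugh–Nagumo relaxation oscillators: an upper critical coupling and hierarchical architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much heterogeneity a diffusively coupled FitzHugh–Nagumo network tolerates before its nodes cease to fire in unison. The nodes are oscillatory, there is no delay, the time-scale ratio $\varepsilon$ is small, the initial state is synchronous or nearly so, and the threshold parameters are arranged in the least favorable way. Let $C$ be the coupling strength, $D$ the maximal degree, and $N$ the size. We prove that every connected network tolerates heterogeneity of order $C$ for all time if $C$ is small, $CD^2$ lies below 12 by a fixed margin, and $\varepsilon$ times the diameter is small compared with $C^3$. The constant 12 is sharp as $D\to\infty$. For $D\ge6$ and $CD(D-2)>12$, the tolerance of random regular networks is of order $(\ln N)^{-2}$, and certain large modular networks split into groups that drift apart. Thus stronger coupling can destroy synchrony. For connected Cantor-type networks with fixed $CD$, the tolerance is of order $(\ln\ln N)^{-2}$. A weak common square-wave stimulus gives a size-independent tolerance on all networks with bounded $CD$.

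## I. Introduction

Coupled oscillators in physics, chemistry, and biology adjust their rhythms to one another even though no two of them are identical [1]. In neural tissue this ability underlies both normal rhythms and pathological ones. A basic question is how much diversity a synchronized population can absorb, and whether this amount vanishes as the population grows. For lattices of sinusoidally coupled phase oscillators with random frequencies, large size is known to prevent locking [2].

For FitzHugh–Nagumo (FHN) networks [3] with heterogeneous thresholds, the question was raised by Plotnikov, Lehnert, Fradkov, and Schöll [4]. From the case of one node attached to an already synchronized population, they suggested that a network synchronizes when $Cn_{\min}>1$, where $n_{\min}$ is the minimal degree. Simulations of rings and of the Cantor-type networks of Ref. [5] led them to conclude that only coupling strength and degree matter, and size does not. Rigorous criteria for diffusive coupling [6–8] instead require $C\lambda_2$ to exceed a constant, where $\lambda_2$ is the algebraic connectivity. These criteria allow large initial differences, but they demand $C\gtrsim N$ for two modules joined by a few links and $C\gtrsim N^2$ for a ring.

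Relaxation oscillators have a second way to synchronize: the jump of one node triggers its neighbors. This mechanism, identified by Somers and Kopell [9], withstands heterogeneity for synaptic coupling [10], even when that coupling is weak [11]. Diffusive coupling is different because silent neighbors hold a node back. This load can pin fronts in chains [12] and trees [13], and partial uncoupling can improve conduction in cardiac tissue [14]. We show that the competition between triggering and pinning decides whether the tolerated heterogeneity depends on the size of the network.

We consider oscillatory nodes without delay, in the relaxation limit and starting near synchrony. Let $\sigma^*$ be the largest spread of thresholds for which the nodes fire in unison however the thresholds are arranged. The results are as follows.

| Network | Coupling | Tolerance $\sigma^*$ |
|---|---|---|
| Any connected graph | $C$ small, $CD^2\le\Gamma<12$ | $\gtrsim C$ |
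| Random $D$-regular, $D\ge4$ | fixed $C$ with $CD(D-2)>12$ | $\asymp(\ln N)^{-2}$ |
| Connected Cantor-type | any fixed $CD>0$ | $\asymp(\ln\ln N)^{-2}$ |
| Bidirectional ring | any fixed $C>0$ | $\gtrsim1$ |

To guarantee size-independent synchrony on all graphs of a given large degree, the coupling must therefore lie *below* about $12/D^2$. The condition of Ref. [4] places it above $1/D$.

Section II defines the model and the tolerance. Section III derives conditions for and against synchronization and locates the critical coupling. Section IV treats hierarchical networks and rings, Sec. V treats control, and Sec. VI concludes.

## II. Model equation

We use the model of Ref. [4] without delay:

$$
\varepsilon\dot u_i=f(u_i)-v_i+C(\Delta u)_i,\qquad \dot v_i=u_i+a_i,\qquad i=1,\dots,N. \tag{1}
$$

Here $f(u)=u-u^3/3$ and $(\Delta u)_i=\sum_jG_{ij}(u_j-u_i)$, with $G_{ij}\in\{0,1\}$ and $N\ge2$. The maximal degree is $D=\max_i\sum_jG_{ij}$. The graph may be directed, in which case connected means strongly connected. The thresholds satisfy $|a_i-\mu|\le\sigma$, where $\mu\in(-1,1)$ is fixed.

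We write $\|x\|=\max_i|x_i|$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Functions and inequalities act componentwise, and scalars are identified with constant vectors. Fix the precision $\rho_*=(1-|\mu|)/2$ and define the disagreement time of a solution by

$$
\ell(\varepsilon)=\sup_{t\ge0}\ \operatorname{meas}\{s\in[t,t+1]:\operatorname{osc}u(s)>\rho_*\}.
$$

The network **fires in unison** if the solution starting from $u_i=-2$, $v_i=2/3$ satisfies $\ell(\varepsilon)\to0$ as $\varepsilon\to0$. The **tolerance** $\sigma^*$ is the supremum of those $\sigma$ for which this holds for every $a$ with $\|a-\mu\|\le\sigma$.

Throughout, $\kappa>0$ is an upper bound for $CD$. Then $C\Delta=\kappa(P-I)$ with a stochastic matrix $P$, and $e^{sC\Delta}$ is the transition matrix of a random walk. Unless stated otherwise, the positive constants $c$ (small) and $K$ (large), and those in $O(\cdot)$, depend only on $\mu$ and $\kappa$.

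For given $v(t)$, the activator equation is cooperative, so sub- and supersolutions bound its solutions. We call this the comparison principle. Equation (1) is also invariant under the reflection $(u,v,a)\mapsto(-u,-v,-a)$, so it suffices to analyze the left slow branch and the upward jump.

## III. Analysis of the FitzHugh–Nagumo network

We first follow differences between nodes along a slow branch. We then derive conditions under which the ensuing jump is, or is not, collective. Finally we apply these conditions at different coupling strengths.

### A. Linear response along the slow branches

Put the left knee at the origin by setting $x=u+1$ and $w=v+2/3$:

$$
\varepsilon\dot x=g(x)-w+C\Delta x,\qquad \dot w=x-\alpha+(a-\mu). \tag{2}
$$

Here $\alpha=1-\mu\ge2\rho_*$, and $g(x)=x^2-x^3/3$ is nonnegative for $x\le3$.

For $0\le W\le2$, let $X(W)\le0$ solve $g(X)=W$, and put $\beta=-g'(X(W))$. Both $|X|$ and $\beta$ are of order $\sqrt W$. The reference motion is

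$$
\dot W=X(W)-\alpha . \tag{3}
$$

Its speed is bounded above and below. Hence the integral of $1/\beta$ over the time in which $W$ crosses an interval of length $\eta$ is $O(\sqrt\eta)$. Along a solution of (3), define

$$
\Phi(t,s)=\exp\Big(-\int_s^t(\beta-C\Delta)^{-1}dt'\Big).
$$

For the solution going from $W(0)=4/3$ to $W(T)=0$, put

$$
\Pi_-=\Phi(T,0),\qquad \Sigma_-=\int_0^T\Phi(T,s)\,ds .
$$

Define $\Pi_+$ and $\Sigma_+$ in the same way with $-\mu$ in place of $\mu$.

**Lemma 1.** *We have $\|\Phi\|\le K$. Each of $\Pi_\pm,\Sigma_\pm$ is a power series in $P$ with absolutely summable coefficients depending only on $\mu,\kappa$. An alternating product of $j$ factors $\Pi_-,\Pi_+$ has norm at most $Ke^{-cj}$, both for $\|\cdot\|$ and for $\operatorname{osc}$.*

*Proof.* Let $\mathcal A$ be the Banach algebra of power series normed by the sum of the absolute values of their coefficients. For $F\in\mathcal A$ we have $\|F(P)\|\le\|F\|_{\mathcal A}$. The same bound holds for $\operatorname{osc}$, because $F(P)$ maps constants to constants.

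The matrix $(\beta-C\Delta)^{-1}$ corresponds to $(\beta+\kappa-\kappa z)^{-1}$, whose norm $1/\beta$ is integrable in time. This proves the first two claims.

The function $(\beta+\kappa-\kappa z)^{-1}$ has positive real part for $|z|\le1$. Thus $\Pi_+\Pi_-=F(P)$ with $\max_{|z|\le1}|F(z)|<1$. The characters of $\mathcal A$ are the evaluations on the closed unit disk, so this maximum is the spectral radius of $F$. Gelfand's formula gives $\|F^j\|_{\mathcal A}\le Ke^{-cj}$. ∎

Differences between nodes therefore contract at a rate that does not involve $\lambda_2$. The next lemma transfers this to the nonlinear system.

**Lemma 2.** *There is a constant $M$ such that the following holds for $0<\eta\le c$. Let $q=w-W$, and assume*

$$
|W(0)-\tfrac43|\le\sqrt\eta,\quad \|q(0)\|\le\eta,\quad \|x(0)+1\|\le\tfrac12\rho_*,\quad \sigma\le\eta,\quad \varepsilon\le\eta^3 .
$$

*Define $t_1$ by $W(t_1)=M\eta$. Then $\operatorname{osc}x\le\rho_*$ and $\|q\|\le M\eta/4$ on $[0,t_1]$. Moreover, $-K\sqrt\eta\le x(t_1)<0$ and*

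$$
q(t_1)=\Pi_-q(0)+\Sigma_-(a-\mu)+O(\eta^{3/2}). \tag{4}
$$

*Proof.* Take $M\ge4$ and work on the maximal initial part of $[0,t_1]$ on which $\|q\|\le W/3$. There $\eta\le w\le2$, so comparison gives $-2\le x\le X(\eta)$. In particular $g'(x)\le-\sqrt\eta$.

On $[0,\eta^2]$, the vector $q$ changes by $O(\eta^2)$, and the bound $\|x+1\|\le\rho_*/2$ persists by comparison.

The vector $y=\varepsilon\dot x$ obeys $\varepsilon\dot y=g'(x)y+C\Delta y-\varepsilon\dot w$. By the maximum principle,

$$
\|y(t)\|\le Ke^{-\sqrt\eta\,t/\varepsilon}+K\varepsilon/\sqrt\eta\le\eta^2\qquad(t\ge\eta^2).
$$

For such $t$, evaluate the identity

$$
g(x)+C\Delta x=W+q+y \tag{5}
$$

at the nodes where $x$ is largest and smallest. This gives $X(W+\|q+y\|)\le x\le X(W-\|q+y\|)$. Hence $p=x-X(W)$ satisfies

$$
\|p\|\le K(\|q\|+\eta^2)/\sqrt W .
$$

Since $\dot q=p+a-\mu$ and $W^{-1/2}$ is integrable, Gronwall's inequality gives $\|q\|\le K_1\eta$, with $K_1\ge1$ independent of $M$. With $M=4K_1$, these bounds extend to all of $[0,t_1]$, and $\|p\|\le K\eta/\sqrt W\le K\sqrt\eta$ for $t\ge\eta^2$.

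Taylor expansion of (5) gives $(\beta-C\Delta)p=-q+O(\eta^2/W)$. Therefore

$$
\dot q=-(\beta-C\Delta)^{-1}q+(a-\mu)+O(\eta^2W^{-3/2}).
$$

The integral of the error term is $O(\eta^{3/2})$. Changing the range of $W$ to $[0,4/3]$ changes the propagators by $O(\sqrt\eta)$. Variation of constants now gives (4). ∎

### B. Synchronization analysis

During a jump we use the fast time $s=t/\varepsilon$, in which

$$
x'=g(x)+C\Delta x-w(s). \tag{6}
$$

Call the network **$(\rho,\delta,S)$-ignitable**, with $S\ge1$, if $\min x(S)\ge1$ for every solution of (6) on $[-S,S]$ such that

- $\|w\|\le\delta$ and $x\ge-\sqrt\delta$ on $[-S,S]$;
- $\max x\le\rho$ on $[-S,0]$, and $\max x(0)=\rho$.

In words, once one node has risen to the level $\rho$, all nodes jump within time $S$.

**Proposition 1.** *There is $\rho_0=\rho_0(\mu,\kappa)\in(0,\rho_*/2]$ with the following property. Let the network be $(\rho,\delta,S)$-ignitable with $0<\rho,\delta\le\rho_0$, and let*

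$$
\sigma\le c\delta,\qquad \varepsilon\le c\min\{\delta^3,\delta^2/S\}.
$$

*Then every solution with $\|u(0)+2\|\le\rho_*/2$ and $\|v(0)-2/3\|\le c\delta$ alternates between the two slow branches forever. It satisfies $\ell(\varepsilon)\le K\varepsilon S$ and $\operatorname{osc}v(t)\le K\delta$ for all $t\ge0$. In particular, $\sigma^*\ge c\delta$.*

*Proof.* We will take $\eta=\delta/K_2$, with a constant $K_2$ found below. The hypotheses then give $\sigma\le\eta$, $\varepsilon\le\eta^3$, and $\varepsilon S\le\eta^2$. Consider a half-cycle that starts with

$$
\|x+1\|\le\tfrac12\rho_*,\qquad \|w-\tfrac43\|\le\sqrt\eta,\qquad \operatorname{osc}w\le\eta . \tag{7}
$$

Apply Lemma 2 with $W(0)=w_1(0)$. Let $t_2>t_1$ be the first time at which $\max x=\rho$.

Before $t_2$ we have $\dot w\le-\alpha/3$, and comparison gives $x\ge-K\sqrt\eta$. Also, $x\le0$ as long as $w\ge0$, so $t_2-t_1\ge c\eta$. If $t_2$ has not occurred after a time $K\eta$, then $w\le-\eta$, and $\min x$ grows at rate at least $\eta/\varepsilon$. Thus $t_2-t_1\le K\eta$.

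A continuity argument and comparison now give a constant $K_2=K_2(\mu,\kappa)$ such that, with $\delta=K_2\eta$,

$$
\|w\|\le\delta,\qquad -\sqrt\delta\le x\le3+\delta\qquad\text{on }[t_1,t_2+\eta].
$$

Ignitability yields $\min x\ge1$ at time $t_2+\varepsilon S$. Comparison with $y'=g(y)-\delta$ then gives $\|x-3\|\le\rho_*/2$ at time $t_3=t_2+\varepsilon(S+K)$. After reflection, the state at $t_3$ satisfies the first two conditions in (7).

On $[t_1,t_2]$ we have $\operatorname{osc}x\le\rho+\sqrt\delta\le\rho_*$, and $t_3-t_2=O(\eta^2)$. Together with (4), this gives

$$
v(t_3)=\Pi_-v(0)+r,\qquad \operatorname{osc}r\le K(\sigma+\rho\eta+\eta^{3/2}).
$$

The next half-cycle obeys the same relation with $\Pi_+$. Let $v^{(j)}$ be the inhibitor vector after $j$ half-cycles. If (7) held at the start of each of them, Lemma 1 gives

$$
\operatorname{osc}v^{(j)}\le Ke^{-cj}\operatorname{osc}v^{(0)}+K(\sigma+\rho\eta+\eta^{3/2}).
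$$

This is at most $\eta$ if $\rho_0$ and the constant $c$ in the statement are small. So (7) holds for all half-cycles by induction. Each half-cycle lasts at least a fixed time, and $\operatorname{osc}u>\rho_*$ can occur only on $[t_2,t_3]$. ∎

One source of ignitability is fast mixing. Let $T_{\rm mix}$ be the smallest $s\ge1$ such that $\operatorname{osc}(e^{sC\Delta}x)\le\frac18\operatorname{osc}x$ for all $x$.

**Corollary 1.** *Every connected network with $CD\le\kappa$ satisfies $\sigma^*\ge c\,T_{\rm mix}^{-2}$.*

*Proof.* Take $\rho=\rho_0/(12T_{\rm mix})$, $\delta=\rho^2/16$, and $S=5/\rho$. Consider a solution as in the definition of ignitability. On $[-T_{\rm mix},0]$ we have $-\rho/4\le x\le\rho$, so $\operatorname{osc}(g(x)-w)\le2\rho^2$. Variation of constants gives

$$
\operatorname{osc}x(0)\le\rho/4+2T_{\rm mix}\rho^2\le\rho/2 .
$$

Hence $\min x(0)\ge\rho/2$. Since $g(y)-\delta\ge5y^2/12$ on $[\rho/2,1]$, comparison gives $\min x(S)\ge1$. Now apply Proposition 1. ∎

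For a converse, we look for a region that the random walk is slow to leave, together with a barrier $\phi$ that protects the rest of the network from it.

**Proposition 2.** *Consider a sequence of networks with $CD\le\kappa$. Suppose there are numbers $S\to\infty$, nodes $o$, and vectors $0\le\chi\le1$ and $0\le\phi\le4$ such that:*

1. *$\|C\Delta\chi\|\to0$;*
2. *$\min_{0\le s\le S}(e^{sC\Delta}\chi)_o\to1$;*
3. *$\min\phi\to0$, $\phi=4$ where $\chi>0$, and $g(\phi)+C\Delta\phi\le o(S^{-2})$ uniformly where $\chi=0$.*

*Then $\sigma^*\le K/S^2$ for all but finitely many of the networks.*

*Proof.* Put $\sigma=A/S^2$, with a constant $A$ fixed below, and take $a=\mu-\sigma\chi$. The symbol $o(\cdot)$ refers to the sequence and is uniform in $\varepsilon\le\sigma^3$.

Write $\Sigma_-=F(P)$ and $\theta=F(1)>0$. We have $\|P^k\chi-\chi\|\le k\|P\chi-\chi\|\to0$ for each $k$. As the coefficients of $F$ are summable, $\Sigma_-\chi=\theta\chi+o(1)$. Lemma 2 with $\eta=\sigma$ and $q(0)=0$ therefore gives $q(t_1)=-\theta\sigma\chi+o(\sigma)$.

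Let $t'$ be the first time at which $\min w=0$. On $[t_1,t']$ we have $-K\sqrt\sigma\le x\le0$, so $\dot w=-\alpha+O(\sqrt\sigma)$ and $t'-t_1=O(\sigma)$. Since $\max\chi\to1$,

$$
w(t')=\theta\sigma(1-\chi)+o(\sigma).
$$

On $J=[t',t'+\theta\sigma/20]$ we have $-1\le x<4$ and $\|\dot w\|\le5$. Hence $w\ge\theta\sigma/2$ where $\chi=0$. By condition 3 and comparison on those nodes, $x\le\phi$ throughout $J$. In particular, $\min x\le o(1)$.

Fix a network far out in the sequence, and suppose that it fires in unison. Outside a set $E\subset J$ of measure at most $\ell(\varepsilon)\to0$, we then have $\max x\le\rho_*+o(1)$, and hence $\dot w\le-\alpha/3$. For small $\varepsilon$, on the second half of $J$,

$$
w\le\theta\sigma(1-\chi)-c_0\sigma,\qquad c_0=\alpha\theta/200. \tag{8}
$$

Divide this half into windows of length $\varepsilon S$. In one of them, $E$ occupies a fraction that tends to zero with $\varepsilon$. Since $x$ is uniformly Lipschitz in fast time, $x\le1$ on that whole window. There $g(x)\ge\frac23x^2$.

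We finish with a Fujita-type blow-up argument [15]. Parametrize the window by fast time $s\in[0,S]$, and put $y(s)=(e^{(S-s)C\Delta}x(s))_o$. Jensen's inequality, (8), and condition 2 give

$$
y'=\big(e^{(S-s)C\Delta}(g(x)-w)\big)_o\ge\tfrac23y^2+\tfrac12c_0\sigma .
$$

No finite function satisfies this inequality on an interval longer than $\pi\sqrt{3/(c_0\sigma)}$. Choosing $A>3\pi^2/c_0$ gives a contradiction. ∎

### C. Influence of the coupling strength

A resting node of degree $D$ feels the force $x^2-CDx$ near the knee, and so faces a barrier of height about $(CD)^2/4$. One excited neighbor supplies the force $3C$. The two balance at $CD^2=12$. We now prove that this balance governs the whole network.

**Theorem 1.** *Let $|\mu|<1$ and $0<\Gamma<12$. There are constants $c,K>0$, depending only on $\mu$ and $\Gamma$, with the following property. On any connected graph, suppose that*

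$$
0<C\le c,\qquad CD^2\le\Gamma,\qquad \sigma\le cC,\qquad \varepsilon\operatorname{diam}\le cC^3,
$$

*where $\operatorname{diam}$ is the diameter. Then every solution with $\|u(0)+2\|\le\rho_*/2$ and $\|v(0)-2/3\|\le cC$ oscillates forever, with*

$$
\ell(\varepsilon)\le K\varepsilon\operatorname{diam}/C,\qquad \sup_{t\ge0}\operatorname{osc}v(t)\le KC .
$$

*In particular, $\sigma^*\ge cC$.*

*Proof.* Since $CD\le\sqrt{12C}$, we may take $\kappa=1$. Choose $\nu\in(0,\rho_0]$ such that $\sqrt\Gamma+2\sqrt\nu\le\sqrt{12}\,(1-\nu)$. We verify ignitability with $\rho=\nu$ and $\delta=\nu C$.

Put $z=x+\sqrt\delta\ge0$. The inequality $g'(y)\le2y$ gives $g(x)\ge g(z)-2\sqrt\delta\,z$. Hence, whenever $G_{ij}=1$,

$$
z_i'\ge h(z_i)+Cz_j,\qquad h(z)=g(z)-kz-\delta,
$$

where $k=CD+2\sqrt\delta\le(1-\nu)\sqrt{12C}$.

On $[\nu,3-\nu]$ we have $h\ge\nu C$ if $C$ is small. On $[0,\nu]$ we have $g(z)\ge(1-\nu)z^2$, and so

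$$
h\ge-\frac{k^2}{4(1-\nu)}-\nu C\ge-(3-2\nu)C .
$$

The node with $x_i(0)=\rho$ therefore reaches $z_i\ge3-\nu$ within time $3/(\nu C)$ and stays there. Any node receiving input from such a node has $z'\ge\nu C$ on all of $[0,3-\nu]$, so it does the same within a further time $3/(\nu C)$. The network is thus ignitable with $S=3(1+\operatorname{diam})/(\nu C)$, and Proposition 1 applies. ∎

Now let $D\ge4$ and

$$
CD(D-2)>12. \tag{9}
$$

We construct a pinned front on a $D$-regular tree. Put $\omega=2/D$ and $m=C(D-2)^2/(2D)$. Any sequence $\phi_r$ proportional to $\omega^r$ satisfies

$$
C[\phi_{r-1}-D\phi_r+(D-1)\phi_{r+1}]=-m\phi_r, \tag{10}
$$

and (9) is equivalent to $m>3\omega(1-\omega)$.

Let $\Lambda(U,\phi)=[f(U+\phi)-f(U)]/\phi=1-U^2-U\phi-\phi^2/3$. For $U\in[-2,-1]$ and $\phi=(2-U)\omega^k$ with $k\in\mathbb Z$, we claim that

$$
\Lambda(U,-\phi)\le0,\qquad
\Lambda(U,\phi)\le\begin{cases}0,&k\le0,\\ 3\omega^k(1-\omega^k)\le3\omega(1-\omega),&k\ge1.\end{cases} \tag{11}
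$$

The first inequality holds because $f$ decreases on $(-\infty,-1]$. For $k\le0$ we have $U+\phi\ge2$, so $f(U+\phi)\le-2/3\le f(U)$. For $k\ge1$, write $U=-1-s$ and $l=\omega^k\le1/2$. Then

$$
\Lambda(U,\phi)\le3l(1-l)-(2-4l)s-(1-l)s^2,
$$

which proves (11).

**Theorem 2.** *Fix $|\mu|<1$, $D\ge4$, and $C$ satisfying (9). Consider undirected $D$-regular graphs with $N\to\infty$. Suppose that $\lambda_2$ is bounded away from zero and that each graph contains a cycle-free ball whose radius is at least a fixed multiple of $\ln N$. Then $\sigma^*\asymp(\ln N)^{-2}$.*

Random $D$-regular graphs have both properties with probability tending to one. The spectral gap is due to Friedman [16]. In the configuration model [17], the ball of radius $\frac15\log_{D-1}N$ about a given node contains a cycle with probability $O(N^{-3/5})$.

*Proof.* The spectral gap gives $T_{\rm mix}=O(\ln N)$, so Corollary 1 gives the lower bound.

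Let the ball of radius $3R\asymp\ln N$ about $o$ be a tree, and let $r$ be the distance from $o$. Take $\chi=1$ for $r\le R$, $\chi=0$ for $r\ge2R$, and $\chi$ linear in between. Put

$$
\phi=\min\{4,\,3\omega^{\min(r,3R)-2R}\},\qquad S=R/(2CD).
$$

Condition 1 of Proposition 2 holds because $\|\Delta\chi\|\le D/R$. Condition 2 holds because, with probability tending to one, the walk makes fewer than $R$ steps in time $S$. By (10) and (11) with $U=-1$, the quantity $g(\phi)+C\Delta\phi$ is negative for $2R\le r<3R$. For $r\ge3R$ it is $O(\omega^R)$. So condition 3 holds as well. ∎

Theorem 2 concerns the loss of simultaneous firing. In modular networks the breakdown is more severe.

Take four rooted trees of depth $L$ in which every non-leaf node has $D-1$ children. Group them into two modules of two trees each. Within each module, join the two sets of leaves by a $(D-1)$-regular bipartite graph. Join the roots of the first module to those of the second by two disjoint edges. The graph is connected and $D$-regular, has diameter at most $4L+2$, and consists mostly of leaves.

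**Theorem 3.** *Let $D\ge6$ and let $C$ satisfy (9). Give the two modules constant thresholds $a^{(1)},a^{(2)}\in(-1,1)$, and start from $u_i=-2$, $v_i=2/3$. Let $L\to\infty$ and $\varepsilon\to0$ in any manner. Then the leaves of module $k$ converge to the singular relaxation oscillation of an isolated node with threshold $a^{(k)}$. On each bounded time interval the convergence is uniform for $v$, and uniform away from the jump times for $u$.*

*Proof.* Fix $[0,T]$. Constants may depend on $T,C,D$ and the thresholds, but not on $L$ or $\varepsilon$. Comparison gives $\|u(t)\|\le2+\max_{s\le t}\|v(s)\|$. By Gronwall's inequality, $\|u\|$ and $\|v\|$ are bounded by some $M_T$.

Within a module, the solution depends only on the depth $r$. Put $(U,V)=(u_L,v_L)$, $p_r=u_r-U$, and $q_r=v_r-V$. Then $\dot q_r=p_r$ and

$$
\varepsilon\dot U=f(U)-V+Cp_{L-1},\qquad \dot V=U+a^{(k)}. \tag{12}
$$

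For $1\le r<L$,

$$
\varepsilon\dot p_r=\Lambda(U,p_r)p_r-q_r+C[p_{r-1}-Dp_r+(D-1)p_{r+1}]-Cp_{L-1}. \tag{13}
$$

*Step 1: one weakly forced node.* If $\varepsilon$ and the supremum of the forcing in (12) tend to zero, then $(U,V)$ converges to the relaxation oscillation in the stated sense. The classical argument [18] tolerates such a forcing, as follows.

The functions $V$ are uniformly Lipschitz. While $V$ stays a fixed amount above $-2/3$, constants slightly above and below the left root of $f(U)=V$ are barriers over short times, so $U$ follows that root. Near the knee, $V$ keeps falling at a rate bounded below as long as $U\le-1+\rho$, for any small fixed $\rho$. Since $f\ge-2/3$ there, $U$ reaches $-1+\rho$ within time $o(1)$ of the singular jump time. Then $f(U)-V$ is bounded below by a positive constant until $U=2-\rho/2$, so this passage takes time $O(\varepsilon)$. The other half-cycle follows by reflection.

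Consequently, for each small $\rho>0$ there is $\zeta>0$ with the following property. If $\varepsilon\le\zeta$ and $|Cp_{L-1}|\le\zeta$ on $[0,t]\subset[0,T]$, then $[0,t]$ splits into a bounded number of intervals of two kinds. A jump interval has length $O(\varepsilon)$. On a slow interval, $|U-U_0|\le\rho$ for a constant $U_0$ with $1\le|U_0|\le2$.

*Step 2: disturbances advance by boundedly many levels.* Put

$$
Q(t)=\max\Big\{2M_T,\ \max_{0\le r\le L}\omega^{-r}(|p_r|+|q_r|)\Big\}.
$$

We show that $Q$ grows by at most a constant factor on each interval. On a jump interval this follows from Gronwall's inequality for (13), because $|p_0|\le2M_T$ and $p_L=0$.

For slow intervals, note that $D\ge6$ implies $m>C$. Define $\nu>0$ by

$$
3\nu=m-\max\{3\omega(1-\omega),C\}.
$$

Subdivide the slow intervals so that each has length at most $\nu/2$. Consider one that starts at $t_0$. By reflection, assume $U_0\in[-2,-1]$. Let $r_0$ be the least integer with $\omega^{-r_0}\ge(1+2/\nu)Q(t_0)$, and put $\phi_r=(2-U_0)\omega^{r-r_0}$.

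The function $\Lambda$ is continuous, and negative for large $|\phi|$. So we can fix $\rho$ such that replacing $U_0$ by $U$ in its first argument raises the bounds (11) by at most $\nu/2$. If $L-r_0$ is large, then

$$
\Lambda(U,\pm\phi_r)+C\omega^{L-1-r}\le m-2\nu\qquad(1\le r<L). \tag{14}
$$

Indeed, for $r\le(L+r_0)/2$ the second term is arbitrarily small. For larger $r$, the bound in (11) is arbitrarily small and the second term is at most $C$.

At $t_0$ we have $|p_r|<\phi_r$ and $|q_r|\le\nu\phi_r/2$. Suppose that $|p_r|=\phi_r$ occurs for a first time in the interval. Then $1\le r<L$, and $|q_r|\le\nu\phi_r$ because $\dot q_r=p_r$. Equations (10), (13), and (14) give

$$
\varepsilon\frac{d}{dt}|p_r|\le-\nu\phi_r<0,
$$

a contradiction. Hence $Q(t)\le KQ(t_0)$ on the interval.

*Step 3.* Since $Q(0)=2M_T$, induction over the intervals bounds $Q$ and $r_0$ independently of $L$ and $\varepsilon$, once $L$ is large. Thus $|Cp_{L-1}|\le K\omega^L$. For large $L$ the forcing never reaches $\zeta$, so this bound holds on all of $[0,T]$. Step 1 completes the proof. ∎

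The period of the singular oscillation with threshold $a$ is

$$
\int_1^2\frac{2s(s^2-1)}{s^2-a^2}\,ds,
$$

which increases strictly with $|a|$. For any $\sigma>0$, we can therefore choose thresholds within $\sigma$ of $\mu$ that give different periods. For large $L$ and small $\varepsilon$, the leaves of the two modules then drift onto opposite branches.

For $D\ge14$, this happens at every coupling with $Cn_{\min}>1$. Yet if $\sigma$ and $\varepsilon$ are small enough, Theorem 1 shows that the same network, with the same thresholds, stays synchronized forever at a suitable *weaker* coupling.

Finally, the condition $C\le c$ in Theorem 1 follows from $CD^2\le\Gamma$ when $D$ is large. The boundary of size-independent tolerance over all connected graphs of maximal degree $D$ is therefore

$$
C=\frac{12+o(1)}{D^2}\qquad(D\to\infty).
$$

## IV. Analysis of hierarchical and ring topologies

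### A. Hierarchical network topology

We use the Cantor construction of Refs. [4,5]. Fix a base pattern of length $b$. Let $B\subset\{0,\dots,b-1\}$ be the positions of its ones, with $2\le|B|<b$. After $n$ iterations, the nodes are the residues modulo $N=b^n+1$. Node $i$ receives input from the nodes $i+Y$, where

$$
Y=1+\sum_{l=0}^{n-1}d_lb^l,\qquad d_l\in B .
$$

The degree is $D=|B|^n$. The network is connected if, for example, the pattern begins with a one.

**Theorem 4.** *Fix $|\mu|<1$, the base pattern, and any $\kappa>0$, and let $CD=\kappa$. For all large $n$ for which the network is connected,*

$$
\frac{c}{(\ln\ln N)^2}\le\sigma^*\le\frac{K}{(\ln\ln N)^2},
$$

*where $c$ and $K$ depend only on $\mu$, $\kappa$, and the pattern.*

The Fourier estimate and the test function below adapt those used by Chung, Diaconis, and Graham [19] for a random walk modulo $2^n-1$.

*Proof.* The matrix $P$ describes a step $Y$ with independent digits uniform on $B$. Write $\mathrm e(y)=e^{2\pi\mathrm iy}$ and $\hat B(y)=|B|^{-1}\sum_{d\in B}\mathrm e(dy)$. The Fourier mode $i\mapsto\mathrm e(ki/N)$ has eigenvalue

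$$
\xi_k=\mathrm e(k/N)\prod_{l=0}^{n-1}\hat B(kb^l/N). \tag{15}
$$

Note that $\ln n\sim\ln\ln N$.

*Lower bound.* Let $h>0$ be the difference of two elements of $B$. Then $|\hat B(y)|\le\exp(-c\operatorname{dist}(hy,\mathbb Z)^2)$. Call $k$ exceptional if $hk\equiv0\pmod N$. There are at most $h$ such residues.

An exceptional mode takes values in the $h$th roots of unity. Either some factor in (15) has modulus at most $1-c$, or $\mathrm e(kY/N)$ is a constant root of unity. For $k\ne0$, connectedness prevents this constant from being 1. In both cases $\operatorname{Re}\xi_k\le1-c$.

For the other $k$, choose $z_l\in[-\frac12,\frac12]$ congruent to $hkb^l/N$ modulo 1, for $0\le l<n$, and put $z_n=-z_0$. Since $b^n\equiv-1\pmod N$, the numbers $j_l=bz_l-z_{l+1}$ are integers. They satisfy

$$
\sum_{l<n}j_l^2\le(b+1)^2\sum_{l<n}z_l^2,\qquad \sum_{l<n}b^{n-1-l}j_l=Nz_0 .
$$

Thus $(j_l)$ is nonzero and determines $k$ up to at most $h$ choices. It follows that

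$$
\sum_{k\text{ not exceptional}}|\xi_k|^M\le h\Big[\Big(\sum_{j\in\mathbb Z}e^{-cMj^2}\Big)^n-1\Big]\to0,
$$

uniformly for integers $M\ge K\ln n$.

The matrix $e^{sC\Delta}$ is a Poisson average of powers of $P$, with mean exponent $\kappa s$. The nonexceptional part of a vector $x$ has norm at most $(1+h)\|x\|$. By the last estimate, it shrinks to $o(\|x\|)$ in time $O(\ln n)$. The nonconstant exceptional modes decay like $e^{-cs}$. Hence $T_{\rm mix}\le K\ln n$, and Corollary 1 gives the lower bound.

*Upper bound.* The law of $\sum_{l\ge1}d_lb^{-l}$ modulo 1 is singular and has no atoms. So there is a fixed integer $k\ge1$ for which its Fourier coefficient

$$
\xi=\prod_{l\ge1}\hat B(kb^{-l})
$$

satisfies $0<|\xi|<1$. Define

$$
\Psi_i=\sum_{0\le j<n/2}\mathrm e(kb^ji/N).
$$

Consider (15) at the frequency $kb^j$. The factors with $j+l<n$ reproduce the first $n-j$ factors of $\xi$, up to a total error $O(1/N)$. The remaining arguments are congruent to $-kb^{j+l-n}/N$, and their absolute values sum to $O(b^{-n/2})$. Hence $\xi_{kb^j}=\xi+O(b^{-n/2})$, and $\mathbb E\Psi_{i+Y}=\xi\Psi_i+O(1)$.

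Changing one digit of $Y$ changes $\Psi_{i+Y}$ by at most $2\pi kb\sum_{l<n}b^l/N\le K$, again because $b^n\equiv-1$. By the bounded-differences variance inequality, its variance is at most $Kn$. Chebyshev's inequality gives, uniformly in $i$,

$$
\mathbb P\big(|\Psi_{i+Y}-\xi\Psi_i|>n^{2/3}\big)\le Kn^{-1/3}. \tag{16}
$$

Call a step good if $|\Psi_{i+Y}-\xi\Psi_i|\le n^{2/3}$. For large $n$, a good step preserves the set $\{|\Psi|\le n^{3/4}\}$. Outside this set it multiplies $|\Psi|$ by a factor in $[|\xi|/2,1)$. In particular, the set is nonempty.

Let $\chi=0$ where $|\Psi|\le n^{3/4}$ and $\chi=1$ where $|\Psi|\ge n^{7/8}$, and interpolate linearly in $\ln|\Psi|$. Let $\phi=4$ where $\chi>0$ and $\phi=0$ elsewhere. Take $o=0$, so that $\Psi_o\ge n/2$. We check the conditions of Proposition 2.

1. A good step changes $\chi$ by $O(1/\ln n)$. With (16), this gives $\|C\Delta\chi\|\to0$.
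2. With probability $1-O(n^{-1/3}\ln n)$, the first $c\ln n$ steps from $o$ are good, and then they stay in $\{\chi=1\}$. So condition 2 holds with $S=c\ln n/(2\kappa)$.
3. Where $\chi=0$, (16) gives $g(\phi)+C\Delta\phi\le Kn^{-1/3}=o(S^{-2})$.

Proposition 2 yields $\sigma^*\le K/(\ln n)^2$. ∎

By (16), even an undirected Cantor network contains what is effectively a feed-forward chain with about $\ln\ln N$ stages. This chain limits the tolerance, whether $CD$ is above or below 1.

### B. Bidirectional ring topology

For rings, the size independence reported in Ref. [4] holds in our setting at every positive coupling.

**Theorem 5.** *For $|\mu|<1$ and $C>0$, there is $c=c(\mu,C)>0$ such that the nearest-neighbor ring satisfies $\sigma^*\ge c$ for all $N\ge3$.*

*Proof.* We use a lattice version of the hair-trigger effect [15,20]. On $\mathbb Z$, solve $x'=g(x)+C\Delta x$ with initial value $\rho_0$ at the origin and zero elsewhere. The solution stays in $[0,3]$ and dominates the heat flow. By the local limit theorem, at time $R^2$ it is at least $A=c/R$ on $|i|\le R$, for large integers $R$.

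Let $\psi_i=\frac A2(1+\cos(\pi i/R))$ for $|i|\le R$, and $\psi_i=0$ otherwise. Where $\psi\le A/2$ we have $\Delta\psi\ge0$. Elsewhere, for large $R$,

$$
g(\psi)+C\Delta\psi\ge A^2/6-C\pi^2A/(2R^2)>0 .
$$

So the solution starting from $\psi$ increases to a nonzero equilibrium in $[0,3]$. Since $g\ge0$, this equilibrium is a bounded concave sequence. It is therefore constant, and equal to 3.

Thus $x_{-1},x_0,x_1>2$ at some time $S_1\ge1$. By continuous dependence in the maximum norm, this remains true for small $\delta$ if we subtract $\delta$ from the equation and lower the initial values off the origin to $-\sqrt\delta$. Lift a solution on the ring to $\mathbb Z$ and apply this statement repeatedly. The ring is $(\rho_0,\delta,NS_1)$-ignitable with $\delta$ independent of $N$, and Proposition 1 applies. ∎

## V. Control of synchronization

Reference [4] restores synchrony numerically by sending the output of a master neuron to all nodes, and suggests that other periodic signals should also work. We prove that a weak square wave maintains synchrony on any graph with $CD\le\kappa$.

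Add a common input $I(t)$ to the right-hand side of the activator equation in (1). Let $I=-\gamma$ for a time $T_-$, then $I=\gamma$ for a time $T_+$, and repeat periodically, where

$$
T_\mp=\int_\gamma^{4/3+\gamma}\frac{dW}{1\mp\mu-X(W)} .
$$

**Theorem 6.** *Let $|\mu|<1$ and $CD\le\kappa$. The graph need not be connected. If $0<\gamma\le c$, $\sigma\le c\gamma$, and $\varepsilon\le c\gamma^3$, then the controlled solution starting from $u_i=-2$, $v_i=2/3$ satisfies $\ell(\varepsilon)\le K\varepsilon/\gamma$. The constants depend only on $\mu$ and $\kappa$.*

*Proof.* Between switches, $(u,v-I)$ solves (1). Define $w=v-I+2/3$ and put $\eta=\gamma/M$, with $M$ from Lemma 2. During the first phase, the reference $W$ falls from $4/3+\gamma$ to $\gamma=M\eta$. By Lemma 2, $\|q\|\le\gamma/4$ at the switch.

The switch lowers every $w_i$ by $2\gamma$, so that $\|w+\gamma\|\le\gamma/4$. As $g\ge0$ for $x\le3$, the minimum of $x$ then grows at rate at least $\gamma/(2\varepsilon)$. All nodes reach $\|x-3\|\le\rho_*/2$ within time $K\varepsilon/\gamma=O(\eta^2)$.

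After reflection, the reference again starts from $4/3+\gamma$. The deviation from it is unaffected by the switch and changes by $O(\eta^2)$ during the jump. Hence, as long as $\|q\|\le\eta/2$ at the switches, Lemma 2 gives

$$
q^{(j+1)}=\Pi_\mp q^{(j)}+O(\sigma+\eta^{3/2}),\qquad q^{(0)}=0 .
$$

By Lemma 1, $\|q^{(j)}\|\le K(\sigma+\eta^{3/2})\le\eta/2$, which closes the induction. Disagreement occurs only during the jumps. ∎

Here the admissible range of $\varepsilon$ does not depend on the diameter either.

## VI. Conclusion

We have studied when heterogeneous FHN relaxation oscillators keep firing in unison. The slow branches contract differences between nodes on any graph, so the outcome is decided at the jumps. Under weak coupling one node ignites all the others, and the tolerance is bounded below independently of size and topology. Beyond a coupling asymptotic to $12/D^2$, fronts can be pinned, and random regular and modular networks lose this property. The condition $Cn_{\min}>1$ is thus neither necessary nor sufficient. Rings keep a size-independent tolerance at every coupling. Cantor networks do not, but their tolerance decays only like $(\ln\ln N)^{-2}$.

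These results assume $|\mu|<1$, no delay, small $\varepsilon$, and nearly synchronous initial data. They do not cover the delayed mixture of excitable and oscillatory nodes simulated in Ref. [4]. The upper bounds in Theorems 2 and 4 use unfavorably arranged thresholds and exclude simultaneous firing; they do not exclude frequency locking with time lags. Randomly arranged thresholds and the exact critical coupling at small degree remain open.
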